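\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{eg}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\es}{\varnothing}
\newcommand{\pow}{\mathcal{P}}
\newcommand{\ext}{\mathcal{E}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\con}{\mathit{con}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Args}{\mathit{Args}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\DR}{\mathit{DR}}
\newcommand{\str}{\mathit{str}}
\newcommand{\open}{\mathit{open}}
\newcommand{\close}{\mathit{close}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\leg}{\mathit{leg}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\fail}{\mathit{fail}}

\begin{document}

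\title{When Can Prioritised Default Logic Avoid Linearising?\\ A Dichotomy under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Brewka's prioritised default logic (PDL) treats partially ordered defaults by trying every linearisation of the order. Young, Modgil and Rodrigues asked whether argumentation can recover the extensions without doing so. We show that the cost of recovering them is governed by the induced matching number $k$ of the order, which counts mutually independent priorities. For $n$ closed normal defaults, $(4k+4)^n n^{O(1)}$ steps and entailment tests suffice to compute all extensions, and to construct a reasonable ASPIC$^+$ preference that represents them exactly under stable semantics. Conversely, assuming the Exponential Time Hypothesis (ETH), inference requires time $2^{\Omega(n\log(k+1))}$, even for Horn theories. Under ETH we obtain a dichotomy for Horn theories over every hereditary class of priority orders. If $k$ is bounded, PDL has an argumentation semantics of single-exponential cost. Otherwise every inference procedure, and every compositional argument preference that represents PDL, costs as much as enumerating all linearisations, up to a constant factor in the exponent.
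\end{abstract}

\tableofcontents

\section{Introduction}

An argumentation semantics for a non-monotonic logic presents its inferences as the outcome of a contest between arguments. Dung \cite{Dung} gave such a semantics for Reiter's default logic \cite{Reiter}, and Modgil and Prakken \cite{MP} gave one for preferred subtheories within their ASPIC$^+$ framework. Priorities are handled there by comparing arguments two at a time. The comparison need not be total, so argumentation appears well suited to priorities that are only partially known.

Brewka's \emph{prioritised default logic} (PDL) \cite{Brewka} handles partial priorities differently. It completes them to a total order in every possible way, and for each total order it applies the defaults greedily. Young, Modgil and Rodrigues \cite{YMR15} proposed an ASPIC$^+$ semantics for the totally ordered case. They closed by asking how a partial order could be related to the several extensions of PDL ``without explicitly linearising'', and they proposed a generalised preference for this purpose in \cite{YMR16}. Liao et al.\ \cite{Liao} studied totally ordered rules between literals, and Pardo and Stra{\ss}er \cite{PS} studied modular orders. Pardo et al.\ \cite{PYCT} proved that attack relations capturing PDL cannot satisfy all of Dung's axioms for prioritised argumentation. This leaves open what can be achieved by preferences that depend on the whole theory, as those of \cite{YMR15,YMR16} do.

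In this paper we first show that the question has to be one about cost. Any non-empty set of Reiter extensions of a finite normal theory is represented by some reasonable ASPIC$^+$ preference (Theorem \ref{thm:rep}), so a suitable preference always exists. With $n$ defaults there are $2^n$ sets of defaults and up to $n!=2^{\Theta(n\log n)}$ linearisations. Reiter's logic, and ASPIC$^+$ with its usual orderings, can be evaluated by ranging over sets. We ask when the same is true of PDL, and we find the exact boundary. Let $k$ be the largest number of priorities $a_1<b_1,\dots,a_k<b_k$ such that $a_i\not<b_j$ whenever $i\neq j$.
\begin{enumerate}
\item All extensions, and a reasonable preference representing them, can be computed with $(4k+4)^n n^{O(1)}$ steps and entailment tests (Theorem \ref{thm:upper}).
\item Under the Exponential Time Hypothesis (ETH), the exponent $n\log(k+1)$ is optimal up to a constant factor for every $k\geq1$, even for Horn theories. For unrestricted $k$ the optimal exponent is $\Theta(n\log n)$, even if each default is comparable with at most one other (Theorem \ref{thm:lower}).
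\item Under ETH, Horn PDL over a hereditary class of orders has a compositional argumentation semantics of cost $2^{O(n)}$ if $k$ is bounded on the class, and none of cost $2^{o(n\log n)}$ otherwise (Theorem \ref{thm:dich}).
\end{enumerate}
The lower bound on inference applies to every algorithm, and so to any argumentation formalism in which PDL might be expressed. It rests on an unconditional reduction: the linearisation can be used as a memory, which lets $O(M/\log M)$ Horn defaults decide a satisfiability problem with $M$ literal occurrences.

The closest earlier work on cost is Rintanen's \cite{Rintanen}. He located PDL in the polynomial hierarchy, showed that totally ordered Horn theories are tractable, and noted that PDL and Reiter's logic are intertranslatable in polynomial time. Polynomial translations do not distinguish $2^n$ from $n!$, and we know of no earlier result that separates the two logics at this scale. Lower bounds of the form $2^{\Omega(n\log n)}$ for combinatorial problems were developed in \cite{LMS,Cygan}. From the latter we borrow the ideas of packing many bits into one symbol and of guessing how often each symbol occurs.

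Section \ref{sec:back} recalls the definitions. Section \ref{sec:rep} proves the representation theorem and defines the cost of a preference. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, and Section \ref{sec:dich} combines them. Section \ref{sec:disc} discusses what remains open. Appendix \ref{app:frames} contains an order-theoretic lemma used for the upper bound, and Appendix \ref{app:super} a construction used for the lower bound.

\section{Background}\label{sec:back}

We write $[m]:=\set{1,\dots,m}$ and $\pow(X)$ for the power set of $X$. Logarithms are to base 2. The notation $O^*(\cdot)$ hides factors polynomial in the size of the input. Priority orders are strict, and greater defaults have higher priority.

\subsection{Dung's Abstract Argumentation Theory}

A \emph{framework} \cite{Dung} is a set of arguments with a binary defeat relation. A set of arguments is \emph{conflict-free} if no member defeats a member. It is a \emph{stable extension} if it also defeats every argument outside it. An argument is \emph{defended} by a set if the set defeats all its defeaters. A conflict-free set is \emph{complete} if it consists of exactly the arguments it defends. The least complete extension is \emph{grounded}, and the maximal ones are \emph{preferred}.

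\subsection{Prioritised Default Logic}

We write a closed normal default $d=\frac{\theta:\phi}{\phi}$ as $\theta\Rightarrow\phi$, with $\pre(d):=\theta$ and $\con(d):=\phi$. A \emph{prioritised default theory} (PDT) is a triple $T=\langle D,W,<\rangle$, where $W$ is a consistent set of first-order sentences, $D$ is a finite set of such defaults, and $<$ is a partial order on $D$. Throughout, $n:=|D|$. For $X\subseteq D$ let
\begin{align*}
E(X)&:=Th\left(W\cup\set{\con(d)\mid d\in X}\right),\\
\Act(X)&:=\set{d\in D\mid \pre(d)\in E(X),\ \con(d)\notin E(X),\ \neg\con(d)\notin E(X)}.
\end{align*}
The members of $\Act(X)$ are \emph{active} at $X$. Since $E$ is monotone,
\begin{equation}\label{eq:convex}
X\subseteq Z\subseteq Y\quad\text{implies}\quad\Act(X)\cap\Act(Y)\subseteq\Act(Z).
\end{equation}

A \emph{run from $X$ to $Y$} is a sequence $d_1,\dots,d_s$ such that $d_i\in\Act(X_{i-1})$ for all $i$ and $X_s=Y$, where $X_i:=X\cup\set{d_1,\dots,d_i}$. It is \emph{complete} if $X=\es$ and $\Act(Y)=\es$. A linearisation $<^+$ of $<$ \emph{generates} the unique complete run in which each $d_i$ is the $<^+$-greatest member of $\Act(X_{i-1})$. The \emph{extensions} of $T$ are the sets $E(Y)$ obtained from these runs \cite{Brewka}.

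\begin{eg}\label{eg:memory}
Let $W=\es$, and take the defaults
\[
a:=(\top\Rightarrow p),\quad b:=(\top\Rightarrow\neg p),\quad c:=(p\Rightarrow q),\quad d:=(p\Rightarrow\neg q),
\]
with $d>a$ and $b>c$ as the only priorities. A run that starts with $a$ must have $a>^+b$. It follows that $d>^+c$, so the run continues with $d$. Hence $Th(\set{p,q})$ is not an extension, although both conflicts are between incomparable defaults. The linearisation remembers how the first conflict was settled.
\end{eg}

Call $S\subseteq D$ \emph{founded} if it can be listed as $d_1,\dots,d_s$ with $\pre(d_i)\in E(\set{d_1,\dots,d_{i-1}})$ for all $i$. A \emph{generating set} is a founded set $N$ such that $E(N)$ is consistent, and $\neg\con(d)\in E(N)$ whenever $d\notin N$ and $\pre(d)\in E(N)$. The sets $E(N)$ for generating $N$ are Reiter's extensions of $\langle D,W\rangle$. For generating $N$,
\begin{equation}\label{eq:max}
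\text{if $S\supseteq N$ is founded and $E(S)$ is consistent, then $S=N$.}
\end{equation}
Indeed, the first default outside $N$ in a listing of $S$ would have its prerequisite in $E(N)$, and its consequent would be refuted there.

Every extension $E(Y)$ of $T$ equals $E(N)$ for the generating set
\begin{equation}\label{eq:nbd}
N:=\set{d\in D\mid\pre(d)\in E(Y),\ \neg\con(d)\notin E(Y)}.
\end{equation}
To see this, note that $Y\subseteq N$, and that each $d\in N$ is inactive at $Y$ and so has $\con(d)\in E(Y)$. Listing $Y$ first shows that $N$ is founded.

\subsection{The ASPIC\texorpdfstring{$^+$}{+} Instantiation}

We use the instantiation of \cite{YMR15}. The axioms are $W$, and there are no ordinary premises. The defeasible rules are the defaults. The strict rules are all classically valid inferences from finitely many sentences. Thus the arguments are:
\begin{enumerate}
\item $[\theta]$, for $\theta\in W$;
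\item $[A_1,\dots,A_j\to\psi]$, where $j\geq0$ and the conclusions of the arguments $A_i$ entail $\psi$;
\item $[A\Rightarrow\con(d)]$, where $A$ concludes $\pre(d)$. This argument has \emph{top rule} $d$.
\end{enumerate}
We write $\Conc(A)$ for the conclusion of $A$ and $\DR(A)$ for the set of defaults it uses. An argument is \emph{strict} if $\DR(A)=\es$. Let $\Args(S):=\set{A\mid\DR(A)\subseteq S}$.

An argument $A$ \emph{attacks} $B$ on the subargument $B'$ if $B'$ has a default as its top rule, and one of $\Conc(A)$ and $\Conc(B')$ is the negation of the other. Given a preference with strict part $\prec$, the attack is a \emph{defeat} unless $A\prec B'$. Conflict-freeness is sometimes defined with attacks in place of defeats \cite{MP}. Our results hold on both readings.

A \emph{strict extension} of a finite set $\mathcal S$ of arguments adds only strict rules and axioms to them, and so uses exactly the defaults that $\mathcal S$ uses. In this instantiation, a preference is \emph{reasonable} \cite{MP} if:
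\begin{enumerate}
\item[(R1)] strict arguments are strictly preferred to all others;
\item[(R2)] no argument is strictly preferred to a strict argument;
\item[(R3)] if $A\not\prec B$, this remains so when $A$ or $B$ is replaced by a strict extension of itself;
\item[(R4)] there is no finite $\mathcal S\neq\es$ in which every $A$ is strictly preferred to some strict extension of $\mathcal S-\set{A}$.
\end{enumerate}
This is the condition on preferences under which \cite{MP} derives the rationality postulates of \cite{CA}.

\subsection{Horn Theories and the Exponential Time Hypothesis}

A PDT is \emph{Horn} if it is propositional, $W$ is a finite set of Horn clauses, and all prerequisites and consequents are conjunctions of literals. Then $\Act(X)$ is computable in polynomial time, so any hardness comes from the defaults and their priorities. \emph{Credulous} and \emph{sceptical inference} ask whether a given atom lies in some extension, or in all of them. \emph{Recognition} asks, for a given generating set $N$, whether $E(N)$ is an extension of $T$.

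ETH states that for some $\varepsilon>0$, no algorithm decides 3-SAT on $M$ variables in time $O(2^{\varepsilon M})$. Call a CNF formula \emph{sparse} if each clause has at most three literals and each variable occurs at most three times. By the sparsification lemma \cite{IPZ} and the linear reduction of \cite{Tovey}, ETH implies that there is $\delta>0$ such that satisfiability of sparse formulae with $M$ literal occurrences cannot be decided in time $O^*(2^{\delta M})$.

\section{From ASPIC\texorpdfstring{$^+$}{+} to Partial Priorities}\label{sec:rep}

\subsection{Arguments and Generating Sets}

\begin{lem}\label{lem:basic}
For any preference:
\begin{enumerate}
\item There is an argument $A$ with $\DR(A)=S$ and $\Conc(A)=\psi$ iff $S$ is founded and $\psi\in E(S)$.
\item Stable extensions contain all strict arguments, and are closed under subarguments and strict rules.
\item Let $N$ be a generating set. Then $\Args(N)$ contains no attacks and has conclusion set $E(N)$. It is stable iff it defeats every argument
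\begin{equation}\label{eq:critical}
[A\Rightarrow\con(d)]\quad\text{with }A\in\Args(N)\text{ and }d\notin N.
\end{equation}
No other stable extension has conclusion set $E(N)$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Necessity follows by induction on $A$, since a union of founded sets is founded. For sufficiency, list $S$ as $d_1,\dots,d_s$. Build $A_i$ with top rule $d_i$, deriving $\pre(d_i)$ by a strict rule from $A_1,\dots,A_{i-1}$ and finitely many axioms. Then derive $\psi$ from $A_1,\dots,A_s$ and finitely many axioms.

(2) A stable extension consists of the arguments that it does not defeat. Strict arguments have no defeaters. A defeater of a subargument defeats the whole argument. A defeater of $[A_1,\dots,A_j\to\psi]$ defeats some $A_i$.

(3) The conclusion set is $E(N)$ by (1), and its consistency excludes attacks. Any argument outside $\Args(N)$ has a minimal subargument outside $\Args(N)$, and this has the form (\ref{eq:critical}). This gives the criterion for stability. Now let $\ext$ be stable with conclusion set $E(N)$. The conclusion of an argument (\ref{eq:critical}) is refuted in $E(N)$, so $\ext$ contains no such argument, and $\ext\subseteq\Args(N)$ by (2). As $\ext$ defeats everything it omits, $\ext=\Args(N)$.
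\end{proof}

\subsection{Compositional Preferences}

The usual preferences compute a strength for each argument from the strengths of its parts.

\begin{defn}
A \emph{compositional preference} for $T$ consists of a finite monoid $(V,\otimes,1)$, a map $f_d:V\to V$ for each $d\in D$, and a relation $\prec$ on $V$. Strengths are defined by
\begin{align*}
\str([\theta])&:=1,\\
\str([A_1,\dots,A_j\to\psi])&:=\str(A_1)\otimes\dots\otimes\str(A_j),\\
\str([A\Rightarrow\con(d)])&:=f_d(\str(A)),
\end{align*}
and $A\prec B$ iff $\str(A)\prec\str(B)$.
\end{defn}

All of these data may depend on the whole of $T$. Take $V=\pow(D)$ with union. The choice $f_d(S)=S\cup\set{d}$ gives $\str=\DR$. This covers the weakest-link orders of \cite{MP}, and the disjoint elitist and structure-preference orders of \cite{YMR15,YMR16}. The choice $f_d(S)=\set{d}$ gives the last-link orders.

\begin{defn}
A \emph{compositional semantics} for a class of PDTs is an algorithm that, given $T$ in the class, writes out the tables of a compositional preference for $T$. The conclusion sets of the resulting stable extensions must be exactly the extensions of $T$. The semantics has \emph{cost} $t(n)$ if it runs in time $O^*(t(n))$.
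\end{defn}

\subsection{The Representation Theorem}

\begin{thm}\label{thm:rep}
Let $\mathcal G$ be any non-empty family of generating sets of a PDT. There is a reasonable total preorder on arguments whose stable extensions are exactly the sets $\Args(N)$ with $N\in\mathcal G$. It is compositional with $\str=\DR$, and its tables can be computed from $\mathcal G$ in $4^nn^{O(1)}$ steps.
\end{thm}
\begin{proof}
Fix $N^*\in\mathcal G$. Define the rank of $S\subseteq D$ by the first case that applies:
\[
\rho(S):=\begin{cases}3&\text{if }S=\es,\\2&\text{if $S$ includes a member of }\mathcal G,\\1&\text{if }S\subseteq N^*,\\0&\text{otherwise.}\end{cases}
\]
Compare arguments by the ranks of their sets $\DR$. The bound on the computation is clear.

\emph{Reasonableness.} (R1) to (R3) are immediate. Inspecting the cases gives $\rho(S\cup S')\geq\min(\rho(S),\rho(S'))$. So if $A$ has least rank in $\mathcal S$, no strict extension of $\mathcal S-\set{A}$ has lower rank than $A$. This is (R4).

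\emph{Each $\Args(N)$ with $N\in\mathcal G$ is stable.} An argument of the form (\ref{eq:critical}) has rank at most 2, and $\neg\con(d)\in E(N)$. By Lemma \ref{lem:basic}(1), some argument concludes $\neg\con(d)$ using exactly the defaults in $N$. Its rank is at least 2, so its attack succeeds.

\emph{There are no other stable extensions.} Let $\ext$ be stable, and let $S$ be the set of defaults used in $\ext$. Suppose that $S$ includes no member of $\mathcal G$. Then each member of $\ext$ has rank 0 or lies in $\Args(N^*)$. Neither kind can defeat a member of $\Args(N^*)$, all of whose subarguments have rank at least 1. So $\Args(N^*)\subseteq\ext$ and $N^*\subseteq S$, which is a contradiction.

Hence $S$ includes some $N\in\mathcal G$. By Lemma \ref{lem:basic}(2), $\ext$ contains an argument with top rule $d$ for each $d\in S$. Joining these by a strict rule shows that each $\psi\in E(S)$ is concluded by a member of $\ext$ that uses exactly $S$. If $E(S)$ were inconsistent, then $S\neq\es$ and $\rho(S)=2$. Taking $\psi=\neg\con(d)$ for some $d\in S$ would give a defeat inside $\ext$. So $E(S)$ is consistent, and $S=N$ by (\ref{eq:max}). Thus $\ext$ has conclusion set $E(N)$, and Lemma \ref{lem:basic}(3) gives $\ext=\Args(N)$.
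\end{proof}

Applied to the sets (\ref{eq:nbd}), the theorem represents PDL for every partial order.\footnote{We do not use the representation theorems of \cite{YMR15,YMR16}, whose structure-preference order needs repair. Add a default $\top\Rightarrow\bot$ of highest priority to Example 4 of \cite{YMR15}. The PDL extension is unchanged. Every formula is now the conclusion of an argument using only the new rule, so the structure-preference order equals the original priority. The calculation in that example then shows that the arguments of the PDL extension do not form a stable extension. Problems with earlier translations are also reported in \cite{PS}.} It does so by building the extensions into the preference. The substantial question is therefore how hard a suitable preference is to obtain.

\subsection{Recognising Extensions from a Preference}

\begin{lem}\label{lem:recog}
If a class of Horn PDTs has a compositional semantics of cost $t(n)$, then recognition for that class takes time $O^*\bigl((2^nt(n))^{O(1)}\bigr)$.
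\end{lem}
\begin{proof}
Let $N$ be a generating set. By Lemma \ref{lem:basic}(3), $E(N)$ is an extension iff $\Args(N)$ is stable. Let $Q$ be the least subset of $V\times\pow(N)$ such that:
\begin{enumerate}
\item $(1,\es)\in Q$;
\item if $(v,L),(v',L')\in Q$, then $(v\otimes v',L\cup L')\in Q$;
\item if $(v,L)\in Q$, $d\in N$ and $\pre(d)\in E(L)$, then $(f_d(v),\set{d})\in Q$.
\end{enumerate}
We claim that some member of $\Args(N)$ has strength $v$ and conclusion $\psi$ iff $\psi\in E(L)$ for some $(v,L)\in Q$. The forward direction is an induction on arguments. The converse is an induction on the generation of $Q$, using the fact that axioms have strength $1$. For clause 2, join arguments for the conjunctions of the consequents of $L$ and of $L'$ with finitely many axioms. For clause 3, apply $d$ to an argument for $\pre(d)$, and join the result with finitely many axioms.

The set $Q$ can be computed in time polynomial in $2^n|V|$ and the size of $T$. For each $d\notin N$, it gives the strengths $v$ of the members of $\Args(N)$ that conclude $\pre(d)$, and the strengths $v'$ of those that conclude $\neg\con(d)$. An argument (\ref{eq:critical}) can be attacked from $\Args(N)$ only at its top rule. So $\Args(N)$ is stable iff, for each such $d$ and $v$, some such $v'$ satisfies $v'\not\prec f_d(v)$.
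\end{proof}

\subsection{Summary}

A reasonable preference representing PDL can be read off from the extensions. Conversely, a compositional preference representing Horn PDL lets us recognise the extensions with modest overhead. It remains to determine the complexity of PDL itself.

\section{Inference Without Linearising}\label{sec:upper}

\subsection{The Induced Matching Number}

\begin{defn}
The \emph{induced matching number} $\mu(<)$ is the largest $k$ for which there are defaults $a_1,\dots,a_k,b_1,\dots,b_k$ such that $a_i<b_j$ iff $i=j$. An order is a \emph{matching} if each element is comparable with at most one other.
\end{defn}

By transitivity these $2k$ defaults are distinct, and the only comparisons among them are $a_i<b_i$. The orders with $\mu\leq1$ are the interval orders \cite{Fishburn}, which include all total and modular orders. The order in Example \ref{eg:memory} is a matching with $\mu=2$.

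\begin{eg}
A BOID agent \cite{BOID} divides its defaults into beliefs, obligations, intentions and desires. Suppose that the four categories are partially ordered, and that the defaults within each category are ranked, with ties allowed. For two defaults in the same category, the sets of defaults above them are nested. So the $a_i$ must lie in distinct categories, and $\mu\leq4$ however many defaults the agent has.
\end{eg}

\subsection{Frames}

We replace linearisations by coarser objects, which confine each default to a window of depths. A smaller depth will mean a higher priority.

\begin{defn}
A \emph{frame} for $<$ assigns to each $d\in D$ a non-empty window of integers $I(d)=[\open(d),\close(d)]\subseteq\set{0,\dots,n}$, such that $e>d$ implies $\close(e)<\open(d)$. It \emph{covers} a linearisation $<^+$ if there are depths $\lambda(d)\in I(d)$ such that $e>^+d$ implies $\lambda(e)\leq\lambda(d)$.
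\end{defn}

\begin{lem}\label{lem:frames}
If $\mu(<)\leq k$, then one can list, in $(k+1)^nn^{O(1)}$ steps, at most $(k+1)^n$ frames that together cover all linearisations of $<$.
\end{lem}
\begin{proof}
See Appendix \ref{app:frames}.
\end{proof}

A run $d_1,\dots,d_s$ from $X$ \emph{fits} a frame \emph{with bound $h$} if there are depths $\lambda(d_i)\in I(d_i)$, all at most $h$, such that for every $i$:
\begin{enumerate}
\item[(F1)] $\lambda(d_i)\leq\close(e)$ for all $e\in\Act(X_{i-1})$;
\item[(F2)] $\lambda(d_i)\leq\lambda(d_j)$ for all $j>i$ with $d_j\in\Act(X_{i-1})$.
\end{enumerate}

\begin{lem}\label{lem:fit}
A complete run is generated by some linearisation iff it fits one of the frames of Lemma \ref{lem:frames} with bound $n$.
\end{lem}
\begin{proof}
If $<^+$ generates the run, take a frame that covers $<^+$. Its depths satisfy $\lambda(d_i)\leq\lambda(e)\leq\close(e)$ for every $e\in\Act(X_{i-1})$, which gives (F1) and (F2).

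Conversely, suppose that the run fits a frame. Put $\lambda(e):=\close(e)$ for each default $e$ that is not applied. Order $D$ so that smaller depths are greater. Break ties in favour of defaults applied earlier, with unapplied defaults last. This linearises $<$, because $e>d$ implies $\lambda(e)\leq\close(e)<\open(d)\leq\lambda(d)$. Any other default active at $X_{i-1}$ is applied after $d_i$ or never. By (F2) or (F1), respectively, it is below $d_i$.
\end{proof}

\subsection{Splitting a Run at Its Weakest Link}

A frame may still cover factorially many linearisations, and the set of defaults applied so far does not determine how a run can continue. However, the part of a run before its weakest default is independent of the part after it.

Fix a frame. For $X\subseteq Y\subseteq D$, let $R(X,Y,h)$ state that some run from $X$ to $Y$ fits the frame with bound $h$. Clearly $R(X,X,h)$ holds.

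\begin{lem}\label{lem:split}
For $X\subsetneq Y$, $R(X,Y,h)$ holds iff there are a set $Z$ with $X\subseteq Z\subsetneq Y$, a default $w$ and a depth $q\leq h$ such that:
\begin{enumerate}
\item $\Act(Z)\cap(Y-Z)=\set{w}$;
\item $q\in I(w)$, and $q\leq\close(e)$ for all $e\in\Act(Z)$;
\item $R(X,Z,q)$ and $R(Z\cup\set{w},Y,q)$.
\end{enumerate}
\end{lem}
\begin{proof}
Given a run that fits, let $q$ be its largest depth and $w$ the last default of that depth. Let $Z$ be the set reached just before $w$. All later defaults have depth less than $q$, so by (F2) none is active at $Z$. This gives condition 1. Condition 2 follows from (F1), and the two remaining parts of the run give condition 3.

Conversely, concatenate the first run, $w$ and the second run, giving $w$ depth $q$. All depths are at most $h$, and (F1) holds. (F2) holds within each of the two runs. It holds when $d_j=w$, since all depths are at most $q$. In the remaining case $d_j$ belongs to the second run and $X_{i-1}\subseteq Z$. Now $d_j$ is active at a superset of $Z$. If it were also active at $X_{i-1}$, then it would be active at $Z$ by (\ref{eq:convex}), contrary to condition 1.
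\end{proof}

\begin{thm}\label{thm:upper}
Let $T$ be a PDT with $n$ defaults and $\mu(<)\leq k$. With $3n2^n$ entailment tests and $(4k+4)^nn^{O(1)}$ further steps, one can compute the generating sets of all extensions of $T$. Within the same bound one can compute a reasonable compositional preference whose stable extensions correspond one-to-one to the extensions of $T$, by taking conclusions.
\end{thm}
\begin{proof}
For each $X\subseteq D$ and $d\in D$, test whether $\pre(d)$, $\con(d)$ and $\neg\con(d)$ lie in $E(X)$. For each frame, compute $R$ by Lemma \ref{lem:split}, in order of increasing $|Y-X|$. There are $4^n$ triples $X\subseteq Z\subseteq Y$, so this takes $4^nn^{O(1)}$ steps per frame. By Lemma \ref{lem:fit}, the extensions are the sets $E(Y)$ such that $\Act(Y)=\es$ and $R(\es,Y,n)$ holds for some frame. Their generating sets are given by (\ref{eq:nbd}). Now apply Theorem \ref{thm:rep} and Lemma \ref{lem:basic}(3).
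\end{proof}

\subsection{Summary}

Only the choice of frame has to be enumerated. Everything else that a linearisation contributes can be handled by a recursion over sets of defaults. For bounded $\mu$, the total cost is single-exponential.

\section{When Linearising Is Unavoidable}\label{sec:lower}

\subsection{Overview of the Construction}

A set of $n$ defaults holds $n$ bits, whereas a linearisation holds about $n\log n$. Example \ref{eg:memory} shows that a run can write to the linearisation and later read from it. We use this to store a truth assignment, packed into permutations of $m$ tokens at about $\log m$ bits per token.

The run inspects the assignment twice, a little at a time. The first pass checks that different occurrences of a variable agree, and the second checks the clauses. The priorities force both passes to see the same assignment. Priorities are needed only between disjoint pairs of defaults.

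\subsection{Supervising a Run}

A \emph{job system} consists of a set $J$ of $\nu$ atoms called \emph{jobs}, a \emph{trigger} for each job, and a Boolean circuit that decides which subsets of $J$ are \emph{legal}. A trigger is $\top$, another job, or an atom $\cnt_t$. A job is \emph{ready} at $X\subseteq J$ if it is not in $X$ and its trigger is $\top$, a member of $X$, or $\cnt_t$ with $t\leq|X|$. We require that $J$ is legal, and that $J$ can be listed so that each job is ready at the set of its predecessors.

The \emph{schedule} of a total order on $J$ is obtained by repeatedly doing the greatest ready job. It exhausts $J$, because the first job not yet done in the required listing is always ready. A schedule is \emph{legal} if each of its non-empty initial segments is a legal set.

\begin{lem}\label{lem:super}
From a job system one can construct, in polynomial time, a Horn theory $\langle D,W\rangle$, a generating set $G$, and atoms $\ok$ and $\fail$. The set $D$ consists of one default for each job, which we identify with the job, together with \emph{ticks} $\tau_1,\dots,\tau_\nu$ and \emph{alarms} $\alpha_1,\dots,\alpha_\nu$. Let $<^+$ be a total order on $D$ with $\alpha_t>^+\tau_t$ for all $t$, and let $E$ be the extension it generates. Then:
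\begin{enumerate}
\item If $E=E(G)$, then $E$ contains $\ok$ but not $\fail$. Otherwise $E$ contains $\fail$ but not $\ok$.
\item If $E=E(G)$, then the schedule of $<^+$ on $J$ is legal.
\item If that schedule is legal, and all ticks and alarms are above all jobs, then $E=E(G)$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:super}.
\end{proof}

\subsection{Arranging a Formula in Pools}

Let $F$ be a sparse formula with $M$ literal occurrences. Let $m\geq1$ satisfy $m^3\leq M$, and put $\ell:=\lfloor\log(m+1)\rfloor$.

Divide the variables as evenly as possible into $m$ \emph{rows}, and the clauses as evenly as possible into $m$ \emph{columns}. Each occurrence lies in the row of its variable and the column of its clause. Pack the occurrences that share a row and a column into \emph{cells} of capacity $\ell$, leaving at most one of these cells partly filled. A row or column has at most $3\lceil M/m\rceil$ occurrences, and hence at most
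\[
\Delta:=\bigl\lceil 3\lceil M/m\rceil/\ell\bigr\rceil+m
\]
cells. Add empty cells until every row and column has exactly $\Delta$. Since $\ell\leq m$ and $m^3\leq M$, the number of cells is
\begin{equation}\label{eq:cells}
m\Delta\leq 3(M+m)/\ell+m+m^2\leq 8M/\ell.
\end{equation}

The cells are the edges of a $\Delta$-regular bipartite multigraph between rows and columns. By K\H{o}nig's theorem they can be split, in polynomial time, into $\Delta$ \emph{pools}, each having one cell in every row and one in every column. Within a pool, \emph{cell $t$} is the cell in row $t$.

A \emph{filling} gives each cell a value in $\set{0,\dots,m}$. The last binary digits of this value assign truth values to the variable occurrences in the cell. Every such assignment can be expressed, since $2^\ell-1\leq m$. A row \emph{passes} if, for each of its variables, all occurrences receive the same truth value. A column \emph{passes} if all its clauses are satisfied. Whether a row or column passes depends only on its own cells, and $F$ is satisfiable iff some filling makes all rows and columns pass.

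\subsection{The Jobs and Their Priorities}

Each pool has its own copy of the following $14m$ jobs. We omit the index of the pool.
\begin{itemize}
\item The \emph{advice jobs} $z_1,\dots,z_{2m}$.
\item For each \emph{pass} $p\in\set{1,2}$ and \emph{token} $i\in[m]$, the jobs $g^p_i,u^p_i,v^p_i,h^p_i$.
\item For each pass $p$ and cell $t\in[m]$, the jobs $y^p_t,x^p_t$.
\end{itemize}
The $z$, $g$ and $h$ jobs are \emph{free}, and the others are \emph{memory jobs}. Within a pool, the advice jobs form one \emph{type}. For each $p$, the jobs $g^p_1,\dots,g^p_m$ form one type $g^p$, and likewise for $u^p$, $v^p$ and $h^p$. Each $y^p_t$ and each $x^p_t$ is a type on its own.

The \emph{timetable} is the following sequence of $\nu=14m\Delta$ types.
\begin{enumerate}
\item For each pool, $m$ advice entries.
\item Pass 1 and then pass 2, each consisting of \emph{rounds} $a=1,\dots,m$. Round $a$ treats row $a$ if $p=1$, and column $a$ if $p=2$. It has two parts.
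\begin{enumerate}
\item For each pool in turn, a \emph{visit} to its cell $t$ in that row or column. The visit consists of the entries $g^p,\ y^p_t,\ u^p,\ v^p,\ x^p_t$. The position of the last entry of this part is the \emph{checkpoint} of the round.
\item For each pool, an entry $h^p$.
\end{enumerate}
\item For each pool, $m$ further advice entries.
\end{enumerate}

Free jobs have trigger $\top$. The trigger of $u^p_i$ and $v^p_i$ is $g^p_i$, and that of $x^p_t$ is $y^p_t$. If $y^p_t$ has position $r+1$ in the timetable, its trigger is $\cnt_r$.

A set $X$ of $r$ jobs is legal if it satisfies three conditions.
\begin{enumerate}
\item[(L1)] It has as many jobs of each type as there are entries of that type among the first $r$ entries of the timetable.
\item[(L2)] For each pool, pass and token, the members of $X$ among $g^p_i,u^p_i,v^p_i,h^p_i$ form an initial segment of this list.
\item[(L3)] If $r$ is the checkpoint of a round of pass $p$, then the row or column of that round passes under the following values. By (L1) and (L2), each pool has exactly $m$ advice jobs $z_{j_1},\dots,z_{j_m}$ in $X$, where $j_1<\dots<j_m$, and exactly one token $i$ with $g^p_i\in X$ and $h^p_i\notin X$. The visited cell of that pool receives the value $j_i-i$.
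\end{enumerate}
Legality is decidable in polynomial time, so a circuit for it can be built in polynomial time. The set $J$ is legal.

Call a listing of $J$ \emph{orderly} if it follows the timetable and, in each round, the $g$, $u$, $v$ and $h$ jobs of each pool carry the same token. Orderly listings exist, and in them each job is ready at the set of its predecessors. So we have a job system.

A listing is orderly iff all its initial segments satisfy (L1) and (L2). The forward direction is clear. For the converse, (L1) forces the timetable. At the start of a round, the four sets of tokens whose $g^p$, $u^p$, $v^p$ and $h^p$ jobs have been done are nested and of equal size, so they are equal. Once the next $g^p$ job is chosen, (L2) leaves only its token for the other three.

Apply Lemma \ref{lem:super}. Let $<_0$ consist of the following priorities, the last three taken within each pool:
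\begin{equation}\label{eq:matching}
\alpha_t>\tau_t,\qquad u^1_i>v^2_i,\qquad u^2_i>v^1_i,\qquad x^p_t>y^p_{t+1}\quad(t<m).
\end{equation}
This is a matching. Let $<_1$ extend $<_0$ by arranging the defaults in layers, each entirely above the next: the alarms, the ticks, the memory jobs of pool 1, \dots, the memory jobs of pool $\Delta$, and the free jobs. If $m=1$, we also order each pool's layer totally, by
\[
y^1_1>y^2_1>u^1_1>u^2_1>v^1_1>v^2_1>x^1_1>x^2_1.
\]

An induced matching with at least two pairs lies within one layer, since defaults in different layers are comparable. For $m\geq2$, each layer is an antichain or a matching with $4m-2$ pairs. Hence $\mu(<_1)\leq4m$ in all cases, and $\mu(<_1)=1$ if $m=1$.

\subsection{Correctness of the Reduction}

\begin{thm}\label{thm:red}
Given a sparse formula $F$ with $M$ literal occurrences and $m\geq1$ with $m^3\leq M$, the above Horn theory is constructed in polynomial time and has $n\leq336M/\lfloor\log(m+1)\rfloor$ defaults. Under either priority $<_0$ or $<_1$, the following are equivalent:
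\begin{enumerate}
\item $F$ is satisfiable;
\item $E(G)$ is an extension;
\item $\ok$ is inferred credulously;
\item $\fail$ is not inferred sceptically.
\end{enumerate}
\end{thm}
\begin{proof}
We have $n=3\nu=42m\Delta$, so the bound follows from (\ref{eq:cells}). Statements 2 to 4 are equivalent by Lemma \ref{lem:super}(1). As $<_1$ extends $<_0$, it suffices to prove soundness for $<_0$ and completeness for $<_1$.

\medskip\noindent\emph{1. If a linearisation $<^+$ of $<_0$ generates $E(G)$, then $F$ is satisfiable.}

By Lemma \ref{lem:super}(2) the schedule is legal, and hence orderly. Fix a pool, and let $\sigma_p(t)$ be the token used on the visit to cell $t$ in pass $p$. Each $\sigma_p$ is a permutation of $[m]$.

Consider that visit, and put $i=\sigma_p(t)$. When $y^p_t$ is done, $u^p_i$ is ready. When $u^p_i$ is done, $v^p_i$ is ready. When $v^p_i$ is done, $x^p_t$ is ready. Therefore
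\[
y^p_t>^+u^p_i>^+v^p_i>^+x^p_t.
\]
Linking these chains by the priorities $x^p_t>y^p_{t+1}$ gives
\begin{equation}\label{eq:chain}
v^p_{\sigma_p(t)}>^+u^p_{\sigma_p(t')}\quad\text{whenever }t<t'.
\end{equation}
Suppose that $\sigma_1\neq\sigma_2$. Then some token $i$ precedes some token $j$ in the list $\sigma_1(1),\dots,\sigma_1(m)$, and follows it in the list $\sigma_2(1),\dots,\sigma_2(m)$. By (\ref{eq:chain}) and (\ref{eq:matching}),
\[
v^1_i>^+u^1_j>^+v^2_j>^+u^2_i>^+v^1_i,
\]
which is impossible.

So each cell has the same token in both passes. The same advice jobs have been done at every checkpoint, so (L3) gives the cell the same value in both passes. These values form a filling under which every row and column passes.

\medskip\noindent\emph{2. If $F$ is satisfiable, then a linearisation of $<_1$ generates $E(G)$.}

Take a filling under which every row and column passes. In each pool, sort the cells by non-decreasing value, and let $\sigma(t)$ be the position of cell $t$ in this list. If $\beta_i$ is the $i$th value in the list, put $j_i:=\beta_i+i$. Then $1\leq j_1<\dots<j_m\leq2m$. Take an orderly listing that does $z_{j_1},\dots,z_{j_m}$ at the start, and uses token $\sigma(t)$ on both visits to cell $t$. All its initial segments are legal.

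Define $<^+$ by ordering each layer of $<_1$. Order the alarms and the ticks arbitrarily. In each pool, place the blocks
\[
y^1_t>y^2_t>u^1_{\sigma(t)}>u^2_{\sigma(t)}>v^1_{\sigma(t)}>v^2_{\sigma(t)}>x^1_t>x^2_t\qquad(t=1,\dots,m)
\]
one below another. Order the free jobs as in the listing, with earlier jobs greater. This respects (\ref{eq:matching}), so it linearises $<_1$.

We show by induction that the schedule of $<^+$ is the chosen listing. Suppose that an initial segment has been done, and let $j$ be the next job in the listing. All earlier visits are finished, and no memory job of a visit that has not begun is ready.
\begin{itemize}
\item If $j$ is free, then no memory job is ready, and $j$ is the greatest free job remaining.
\item If $j$ is a memory job, then it is ready. It is the greatest of the remaining jobs of the current visit, and it is above all free jobs.
\end{itemize}
In both cases $j$ is done next. So the schedule is legal, and Lemma \ref{lem:super}(3) applies.
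\end{proof}

\begin{thm}\label{thm:lower}
Assume ETH. There is a constant $\gamma>0$ such that none of recognition, credulous inference and sceptical inference for Horn PDTs can be decided
\begin{enumerate}
\item in time $O^*(2^{\gamma n\log(k+1)})$ on theories with $\mu(<)\leq k$, for any fixed $k\geq1$; or
\item in time $O^*(2^{\gamma n\log n})$ on theories whose priority is a matching.
\end{enumerate}
\end{thm}
\begin{proof}
For (1), apply Theorem \ref{thm:red} with $<_1$ and $m:=\max(1,\lfloor k/4\rfloor)$. Formulae with $M<m^3$ are decided directly. We have $\mu(<_1)\leq k$. Also $k+1\leq4(m+1)$, so $\log(k+1)\leq\ell+3\leq4\ell$. Hence $n\log(k+1)\leq1344M$.

For (2), use $<_0$ and $m:=\lfloor M^{1/3}\rfloor$. Then $\log M\leq3\ell+3$, so $\log n\leq\log M+9\leq15\ell$. Hence $n\log n\leq5040M$.

With $\gamma:=\delta/5040$, either algorithm would decide sparse formulae in time $O^*(2^{\delta M})$.
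\end{proof}

\subsection{Summary}

Priorities between disjoint pairs of defaults let a Horn theory store, and check twice, $\Omega(n\log n)$ bits in its linearisation. When $\mu\leq k$, it can still store $\Omega(n\log(k+1))$ bits. Under ETH, the exponent in Theorem \ref{thm:upper} is therefore optimal up to a constant factor for every $k\geq1$.

\section{The Dichotomy}\label{sec:dich}

A class of finite partial orders is \emph{hereditary} if it is closed under isomorphism and induced suborders. So deleting defaults never takes a theory out of the class.

\begin{thm}\label{thm:dich}
Assume ETH, and let $\mathcal C$ be a hereditary class of finite partial orders. For Horn PDTs with priorities in $\mathcal C$, the following are equivalent.
\begin{enumerate}
\item The induced matching number is bounded on $\mathcal C$.
\item There is a compositional semantics of cost $2^{O(n)}$ whose preferences are reasonable.
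\item There is a compositional semantics of cost $2^{o(n\log n)}$.
\item Sceptical inference can be decided in time $O^*(2^{O(n)})$.
\item Sceptical inference can be decided in time $O^*(2^{o(n\log n)})$.
\end{enumerate}
Statement 1 implies the others without assuming ETH.
\end{thm}
\begin{proof}
Theorem \ref{thm:upper} shows that 1 implies 2 and 4, which trivially imply 3 and 5. Suppose that 1 fails. A matching on $n$ elements is an induced suborder of every order with $\mu\geq n$, so $\mathcal C$ contains all matchings. Then 5 contradicts Theorem \ref{thm:lower}(2). By Lemma \ref{lem:recog}, statement 3 would give recognition in time $O^*(2^{o(n\log n)})$, contradicting the same theorem.
\end{proof}

Leaving ASPIC$^+$ does not remove the obstacle. Consider translations of PDTs into finite Dung frameworks whose arguments are labelled with conclusions. Call a translation \emph{correct} for a Dung semantics if the atoms concluded in all its extensions are exactly those inferred sceptically in PDL.

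\begin{cor}
Assume ETH, and consider translations of Horn PDTs with matching priorities that run in time $O^*(2^{o(n\log n)})$. No such translation is correct for grounded semantics. No such translation that produces $o(n\log n)$ arguments is correct for complete, preferred or stable semantics.
\end{cor}
\begin{proof}
The grounded extension is computable in time polynomial in the size of the framework. The other extensions of a framework with $a$ arguments can be listed in time $2^{O(a)}$. Either translation would contradict Theorem \ref{thm:lower}(2).
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

We have answered the question of \cite{YMR15} in terms of cost. PDL with partial priorities always has a reasonable ASPIC$^+$ semantics. When the induced matching number is bounded, one can be computed in single-exponential time, given entailment tests. For any other hereditary class of orders, ETH implies that neither a compositional preference nor any inference algorithm improves on trying all linearisations, except by a constant factor in the exponent.

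The source of the difficulty is Brewka's requirement that one linearisation govern the whole run. Suppose instead that any $<$-maximal active default may be chosen at each step. Then the possible outcomes are found by a search through the $2^n$ sets of defaults, for every partial order. Under ETH, Theorem \ref{thm:lower} separates PDL from this variant, as well as from Reiter's logic. A designer of agents who wants Brewka's semantics at single-exponential cost should therefore limit the number of independent priorities.

Three limitations should be noted. First, the lower bounds are conditional on ETH, and we have not determined the best constant in the exponent. Secondly, the reduction uses a Horn knowledge base of polynomial size. We do not know whether the bound $2^{\Omega(n\log n)}$ holds for rules between literals with only literals as facts, the setting of \cite{Liao}. Thirdly, the preference of Theorem \ref{thm:rep} is computed from the whole theory and does little to explain a conclusion. It would be useful to turn the decomposition in Lemma \ref{lem:split} into a dialogue game for interval orders.

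\appendix

\section{Covering Linearisations by Frames}\label{app:frames}

We prove Lemma \ref{lem:frames}. The construction is a form of the known correspondence between minimal interval extensions and maximal chains in a lattice \cite{HMPR,FGM}. The count uses a transversal argument in the manner of \cite{FT}, together with Bollob\'as's inequality \cite{Bollobas}: if finite sets $A_i,B_i$ satisfy $A_i\cap B_j=\es$ iff $i=j$, then
\[
\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\leq1.
\]

\begin{proof}[Proof of Lemma \ref{lem:frames}]
Let $U(d):=\set{e\mid e>d}$. Let $\mathcal F$ be the family of all unions of such sets, including $\es$, ordered by inclusion. Its members are upward closed in $D$.

\emph{Each maximal chain gives a frame.} Let $\es=C_0\subsetneq\dots\subsetneq C_r$ be a maximal chain in $\mathcal F$. Then $r\leq n$, and $C_r$ includes every $U(d)$. Put
\[
\open(d):=\min\set{j\mid U(d)\subseteq C_j},\qquad\close(d):=\max\set{j\mid d\notin C_j}.
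\]
If $e>d$, then $e\in C_{\open(d)}$, so $\close(e)<\open(d)$.

To see that the windows are non-empty, let $j=\close(d)$. We need $U(d)\subseteq C_j$, which is clear if $j=r$. Otherwise $d\in C_{j+1}$, so $U(d)\subseteq C_{j+1}$. The set $C_j\cup U(d)\in\mathcal F$ then lies between $C_j$ and $C_{j+1}$ and omits $d$. By maximality of the chain, it equals $C_j$.

\emph{These frames cover all linearisations.} Let $e_1>^+\dots>^+e_n$ linearise $<$, and put $K_i:=U(e_1)\cup\dots\cup U(e_i)$. Then $U(e_i)\subseteq K_i\subseteq\set{e_1,\dots,e_{i-1}}$. Extend the sets $K_i$ to a maximal chain, and let $\lambda(e_i)$ be the index of $K_i$ in that chain. This depth lies in the window of $e_i$ and is non-decreasing in $i$.

\emph{There are at most $(k+1)^n$ maximal chains.} Let $C\in\mathcal F$ not be the greatest member. The members immediately above $C$ are the sets $C\cup A_i$, where $A_1,A_2,\dots$ are the distinct minimal sets among the non-empty differences $U(d)-C$. Write $A_i=U(a_i)-C$.

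No $A_j$ with $j\neq i$ is included in $A_i$. So we can choose a minimal set $B_i$ that is disjoint from $A_i$ and meets every other $A_j$. By minimality, each $b\in B_i$ has an index $j(b)$ with $A_{j(b)}\cap B_i=\set{b}$. In particular $B_i\cap C=\es$. Hence, for $b,b'\in B_i$, we have $a_{j(b)}<b'$ iff $b=b'$. This is an induced matching, so $|B_i|\leq k$.

Since $\binom{s+k}{s}\leq(k+1)^s$, Bollob\'as's inequality gives
\[
\sum_i(k+1)^{-|A_i|}\leq1.
\]
By downward induction, the number of maximal chains from $C$ to the greatest member of $\mathcal F$ is at most
\[
\sum_i(k+1)^{n-|C|-|A_i|}\leq(k+1)^{n-|C|}.
\]
Taking $C=\es$ gives the bound. The sets $A_i$ are computable in polynomial time, so a depth-first search lists the chains with polynomial work for each.
\end{proof}

\section{Supervising a Run with Horn Defaults}\label{app:super}

We prove Lemma \ref{lem:super}. Definite Horn clauses can only evaluate monotone circuits, so we use Berkowitz's method of eliminating negation on inputs of a fixed size \cite{Berkowitz}.

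\begin{proof}[Proof of Lemma \ref{lem:super}]
For $X\subseteq J$, let $\Theta_t(X)$ be true iff $|X|\geq t$. These functions have monotone circuits of polynomial size, obtained by counting the inputs one at a time.

Push all negations in the legality circuit to its inputs. For each $t\in[\nu]$, replace each negated input $\neg j$ by $\Theta_t(X-\set{j})$, and call the resulting monotone circuit $\Gamma_t$. When $|X|=t$, the replacement has the same value as $\neg j$. So the monotone circuit
\[
\Lambda_t:=(\Gamma_t\wedge\Theta_t)\vee\Theta_{t+1}
\]
is false if $|X|<t$, is true if $|X|>t$, and decides legality if $|X|=t$.

Introduce a new atom for each gate, using $\cnt_t$ for the output of $\Theta_t$ and $\leg_t$ for that of $\Lambda_t$. Let $W$ consist of the definite clauses that derive each gate from its inputs. Then $W\cup X$ entails a gate atom iff that gate is true at $X$. No job is the head of a clause. With new atoms $\fail,\ok_1,\dots,\ok_\nu$, and with $\ok_0:=\top$, the defaults are
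\begin{align*}
&\text{(trigger of $j$)}\Rightarrow j&&(j\in J),\\
\tau_t:={}&\ok_{t-1}\wedge\leg_t\Rightarrow\ok_t&&(t\in[\nu]),\\
\alpha_t:={}&\cnt_{t+1}\Rightarrow\neg\ok_t\wedge\fail&&(t\in[\nu]).
\end{align*}
Put $\ok:=\ok_\nu$ and $G:=J\cup\set{\tau_1,\dots,\tau_\nu}$. Every $\Lambda_t$ is true at $J$, so listing the jobs and then the ticks shows that $G$ is founded. The set $E(G)$ is consistent and refutes the consequent of every alarm. So $G$ is a generating set.

The clauses of $W$ are definite and do not mention $\fail$ or any $\ok_t$. Hence, at every stage of a run from $\es$:
\begin{itemize}
\item a job is active iff it is ready at the set of jobs applied so far;
\item each of $\tau_t$ and $\alpha_t$ is active iff its prerequisite holds and neither of the two has been applied.
\end{itemize}
In particular, the run generated by $<^+$ applies all the jobs, in the order of the schedule.

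(1) If the run applies no alarm, then it applies all ticks, so $E=E(G)$. This set contains $\ok$ but not $\fail$. If the run applies $\alpha_t$, then it applies neither $\tau_t$ nor any later tick. So $E$ contains $\fail$ but not $\ok$.

(2) If $E=E(G)$, then every $\tau_t$ is applied. At that moment the greater default $\alpha_t$ is inactive, so $\cnt_{t+1}$ has not been derived, while $\leg_t$ has. Therefore exactly $t$ jobs have been applied, and they form a legal set.

(3) Let the schedule be $j_1,\dots,j_\nu$. We show that the run is $j_1,\tau_1,\dots,j_\nu,\tau_\nu$. After $j_1,\tau_1,\dots,j_{t-1},\tau_{t-1}$, no tick or alarm is active, so $j_t$ is applied. Since $\set{j_1,\dots,j_t}$ is legal, $\tau_t$ is now active, and no other tick or alarm is. As $\tau_t$ is above all jobs, it is applied next. Hence $E=E(G)$.
\end{proof}

\end{document}
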